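\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global optimality of small-penalty ADMM for a multi-exposure-to-multi-mediator model with moderate dimension and sufficient signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaging genetic studies ask how a set of genes acts on a brain disorder through a set of neuroimaging features. Wang, Slud and Ma estimate this pathway by minimizing a nonconvex, $\ell_1$-penalized objective with the alternating direction method of multipliers (ADMM). Their convergence theorem concerns stationary points, and they assume that the output is nearly globally optimal. In this paper, we prove global optimality. We work under their data-generating model and an explicit signal condition, with tuning parameters of the orders they recommend and with $d\log n/n$ small, where $d$ counts exposures and mediators. With high probability, ADMM with exact block updates and a suitably small fixed penalty converges to the global minimizer from every feasible start. The minimizer is unique up to sign, and the convergence is linear with constants free of $n$ and $d$, although spurious local minimizers can exist. Apart from boundary cases, the signal condition includes all parameter values at which the minimizer is consistent. We also show that consistency requires the mediator weights to be an eigenvector of the mediator covariance. Deleting one factor from the objective removes both this requirement and the signal condition.
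\end{abstract}

\section{Introduction}

Genetic risk for a brain disorder may act through the structure and function of the brain. Mediation analysis \cite{BK} measures such indirect effects, but an imaging genetic study has many correlated exposures and mediators, which must first be summarized. One approach is to learn linear combinations that carry the mediated effect \cite{Chen}. For one exposure and no sparsity penalty, He \cite{He} found the combination with the largest indirect effect in closed form. The multi-exposure-to-multi-mediator (MEMM) method of Wang, Slud and Ma \cite{WSM} learns sparse combinations on both sides, at the price of a nonconvex and nonsmooth problem. Their Theorem~1 states that the cluster points of ADMM are stationary, that the best squared gradient norm in $K$ iterations is $O(1/K)$, and that the rate is locally linear under a strong convexity hypothesis. To reach statistical conclusions, they add the hypothesis that the algorithm nearly attains the global minimum \cite[Assumption~1]{WSM}.

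General results on nonconvex ADMM do not supply this hypothesis. One class of results takes a large penalty parameter and proves stationarity. Early work needed a smooth block \cite{HLR,LP}. For a nonsmooth term together with a manifold constraint, Deng et al.\ \cite{DJHW} reached $\epsilon$-stationarity in $O(\epsilon^{-3})$ iterations. Si, Deng and Huang \cite{SDH} and Lin et al.\ \cite{LYCM} recently obtained $O(\epsilon^{-2})$ with a fixed penalty under regularity conditions. The latter paper also gives linear convergence to a stationary point when the Kurdyka--\L ojasiewicz exponent is at most $1/2$. A second class of results is local and starts near a point satisfying a second-order condition \cite{Har,XYL}. A third class assumes restricted strong convexity over the feasible region and obtains convergence up to statistical error, for composite gradient descent \cite{LW} and for ADMM \cite{BS}. The MEMM objective, however, can have strict local minimizers far from the global one even without sampling error, and ADMM with a large penalty can remain at such a point forever (Proposition~\ref{prop:rho}).

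In this paper, we analyze the same algorithm with a \emph{small} penalty. Each block update is then close to a global minimization of the population loss over that block. We show that, under an explicit signal condition, every blockwise global minimizer of this loss is a global minimizer. The iterates therefore reach a neighborhood of the solution in a bounded number of steps, after which they contract. The resulting Theorem~\ref{thm:main} gives convergence of the whole sequence to the exact global minimizer, from any feasible start, at a dimension-free linear rate. It assumes no convexity or Kurdyka--\L ojasiewicz property. Unlike the stationarity results above, it does not cover arbitrary data: the sample second moments must be close to those of the model in \cite{WSM}, and the tuning parameters must not be too large.

Section~2 describes the model and algorithm and states the guarantees. Section~3 examines how far the conditions are necessary. Section~4 discusses limitations, and Appendix~A proves the main theorem.

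\section{Method}

\subsection{The multi-exposure-to-multi-mediator model}

Let $\mathbf X\in\mathbb R^{n\times m}$, $\mathbf M\in\mathbb R^{n\times q}$ and $\mathbf Y\in\mathbb R^n$ contain the exposures, mediators and outcome, with $m,q\ge2$ and $d=m+q$. Put $\Sh=n^{-1}[\mathbf X\ \mathbf M\ \mathbf Y]^\top[\mathbf X\ \mathbf M\ \mathbf Y]$. The unknowns are the weights $\theta=(a,b)\in\mathbb R^m\times\mathbb R^q$ of the aggregators $\mathbf Xa$ and $\mathbf Mb$. Unmarked norms are Euclidean or operator norms.

For a second-moment matrix $S$, write $|a|_S=(a^\top S_Xa)^{1/2}$ and $|b|_S=(b^\top S_Mb)^{1/2}$, and set
\[
\tau_S=\frac{a^\top S_{XY}}{|a|_S},\qquad
\alpha_S=\frac{a^\top S_{XM}b}{|a|_S|b|_S},\qquad
\beta_S=\frac{b^\top S_{MY}}{|b|_S}.
\]
The residual variance of the outcome given both aggregators, and the mediation proportion, are
\[
R_S=S_Y-\tau_S^2-\frac{(\beta_S-\alpha_S\tau_S)^2}{1-\alpha_S^2},\qquad
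\mathrm{MP}_S=\frac{\alpha_S(\beta_S-\alpha_S\tau_S)}{(1-\alpha_S^2)\tau_S}.
\]
For $\omega\in\{0,1\}$ and $\lambda_n,\lambda_a,\lambda_b\ge0$, define
\begin{gather*}
F_S=\frac12\Big\{S_Y-\tau_S^2+\frac{R_S}{(1-\alpha_S^2)^{\omega}}\Big\},\qquad
F_n=F_{\Sh}+\frac{1-\alpha_{\Sh}^2}{2n}-\lambda_n\mathrm{MP}_{\Sh},\\
J(\theta)=J_a(a)+J_b(b)=\frac{\lambda_a}{\sqrt n}\|a\|_1+\frac{\lambda_b}{\sqrt n}\|b\|_1 .
\end{gather*}
The estimator minimizes $\Phi=F_n+J$ over
\[
\cC=\big\{\theta:\ |a|_{\Sh}=|b|_{\Sh}=1,\ \ \tau_{\Sh}\ge r_0,\ \ 1-\alpha_{\Sh}^2\ge\delta\big\},
\]
where $r_0,\delta>0$. The case $\omega=1$ is the MEMM objective. We call the case $\omega=0$ the \emph{unweighted} objective. Both $\Phi$ and $\cC$ are invariant under $b\mapsto-b$. The functions $F_S$ and $F_n$ are also invariant under positive rescaling of either block, so
\begin{equation}\label{eq:euler}
\ip{\nabla_aF_n}{a}=\ip{\nabla_bF_n}{b}=0 .
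\end{equation}

\subsection{Optimization using ADMM}

Fix a penalty $\rho>0$. Start from any $\theta^0\in\cC$, with $z^0=\theta^0$ and $u^0=0$, and iterate
\begin{equation}\label{eq:admm}
\begin{aligned}
a^{k+1}&\in\operatorname*{arg\,min}_{a:\,(a,b^k)\in\cC}\ F_n(a,b^k)+\tfrac\rho2\|a-z_a^k+u_a^k\|^2,\\
b^{k+1}&\in\operatorname*{arg\,min}_{b:\,(a^{k+1},b)\in\cC}\ F_n(a^{k+1},b)+\tfrac\rho2\|b-z_b^k+u_b^k\|^2,\\
z^{k+1}&=\operatorname*{arg\,min}_z\ J(z)+\tfrac\rho2\|z-\theta^{k+1}-u^k\|^2,\\
u^{k+1}&=u^k+\theta^{k+1}-z^{k+1}.
\end{aligned}
\end{equation}
This is Algorithm~1 of \cite{WSM}, run in its admissible region, with the exact block minimizations and scaled multipliers used in that paper's appendix. The $z$-update is soft-thresholding.

The penalty $J$ is Lipschitz with constant
\[
\Lambda=\big\{(m\lambda_a^2+q\lambda_b^2)/n\big\}^{1/2}.
\]
For $k\ge1$, the last two updates give $\rho u^k\in\partial J(z^k)$ and $z^k-u^k=\theta^k+u^{k-1}-2u^k$. Hence, for all $k\ge0$,
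\begin{equation}\label{eq:basic}
\|u^k\|\le\Lambda/\rho,\qquad \|z^k-u^k-\theta^k\|\le3\Lambda/\rho .
\end{equation}
Comparing $b^{k+1}$ with $-b^{k+1}$ in the second update gives
\begin{equation}\label{eq:sign}
\ip{b^{k+1}}{z_b^k-u_b^k}\ge0 .
\end{equation}

\begin{remark}[Scaling]
Our vectors $\theta,z,u$ are $\sqrt n$ times those of \cite{WSM}. The penalty parameter of that paper is our $n\rho$, and its lower bound on the total effect is our $\sqrt n\,r_0$. The values of $\Phi,\lambda_n,\lambda_a,\lambda_b$ are unchanged.
\end{remark}

\subsection{Convergence theorem and consistency}

We use the model of \cite[Assumption~4]{WSM}, with the sign conventions of that paper and with standardized aggregators. The weights need not be sparse.

\begin{assumption}[Data-generating model]\label{as:model}
The centered vector $(X,M,Y)$ has covariance $\Sigma$. The covariance of $(X,M)$ is nonsingular, and the eigenvalues of $\Sigma_X$ and $\Sigma_M$ lie in $[1/L,L]$. The variables $X^*=a_0^\top X$ and $M^*=b_0^\top M$ have variance one, and
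\[
E[M\mid X]=gX^*,\quad g=\alpha_0b_0/\|b_0\|^2,\qquad Y=\gamma_0X^*+\eta_0M^*+\varepsilon_Y .
\]
Here $\varepsilon_Y$ is independent of $(X,M)$ with variance $\sigma^2>0$, and $\alpha_0>0$, $\eta_0>0$, $\gamma_0\ge0$.
\end{assumption}

Let $\tau_0=\gamma_0+\alpha_0\eta_0$, and let $\kappa=(g^\top\Sigma_M^{-1}g)^{1/2}<1$ be the canonical correlation between $X$ and $M$. By Cauchy--Schwarz, $\kappa\ge g^\top b_0=\alpha_0$, with equality exactly when $b_0$ is an eigenvector of $\Sigma_M$. Put
\[
T=\frac{\kappa^2\sigma^2}{(1-\kappa^2)(1-\alpha_0^2)},\qquad
\psi(v)=\tau_0^2-Tv+\frac{\gamma_0^2v^2}{1-\alpha_0^2}.
\]

\begin{assumption}[Signal condition]\label{as:signal}
Either $\omega=0$, or $\omega=1$ and one of the following holds:
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=14mm]
\item $\kappa=\alpha_0$, $\ \eta_0^2>T$, and $\psi>0$ on $[1-\alpha_0^2,1]$;
\item $\kappa>\alpha_0$, $\ \tau_0^2>T$, and $\eta_0^2\ne T$.
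\end{enumerate}
\end{assumption}

A simple sufficient condition is $\min(\tau_0^2,\eta_0^2)>T$. For orientation, $T<0.11\sigma^2$ whenever $\kappa\le0.3$.

Throughout, $c$ and $C$ denote positive constants that depend only on $(\alpha_0,\gamma_0,\eta_0,\sigma,\kappa,L,\delta)$. In particular, they do not depend on $n,m,q,r_0$ or $\rho$. Write $F=F_\Sigma$ for the population loss, $F_*=\min F$, and $t(a)=\operatorname{Corr}(a^\top X,X^*)$.

\begin{proposition}[Population landscape]\label{prop:pop}
Under Assumptions~\ref{as:model} and \ref{as:signal}, $F$ has a minimizer $\theta_\infty=(a_0,b_\infty)$, with $|b_\infty|_\Sigma=1$, that has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $|a|_\Sigma=|b|_\Sigma=1$, then
\[
F(a,b)-F_*\ge c\big(\min_\pm\|a\pm a_0\|^2+\min_\pm\|b\pm b_\infty\|^2\big).
\]
\item For each $\zeta>0$ there is $\Delta>0$, depending only on $\zeta$ and the parameters above, such that the following holds. If
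\[
F_*+\zeta\le F(a,b)\le\min_{b'}F(a,b')+\Delta,
\]
then some $a'$ satisfies $t(a')\ge|t(a)|+\Delta$ and $F(a',b)\le F(a,b)-\Delta$.
\item If $\omega=0$ or $\kappa=\alpha_0$, we can take $b_\infty=b_0$. Otherwise $b_\infty\ne\pm b_0$ and $|\mathrm{MP}_\Sigma(\theta_\infty)|<\alpha_0\eta_0/\tau_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Reduction to three coordinates.}
Let $\Gamma=\Sigma_M-gg^\top$, so that $(1-\kappa^2)\Sigma_M\preceq\Gamma\preceq\Sigma_M$. Represent $b$ by the unit vector $\xi=\Gamma^{1/2}b/\|\Gamma^{1/2}b\|$, and let $\xi_0$ represent $b_0$. The vector $\Gamma^{-1/2}g$ has norm $\bar P=\kappa/\sqrt{1-\kappa^2}$, and its inner product with $\xi_0$ is $P_0=\alpha_0/\sqrt{1-\alpha_0^2}$. Thus
\[
\Gamma^{-1/2}g=P_0\xi_0+\ell\xi_1,\qquad \ell=(\bar P^2-P_0^2)^{1/2},
\]
for some unit vector $\xi_1\perp\xi_0$. Define
\begin{gather*}
U=1-t(a)^2,\qquad P=\ip{P_0\xi_0+\ell\xi_1}{\xi},\qquad Q=\ip{\xi_0}{\xi},\\
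h=\eta_0\sqrt{1-\alpha_0^2},\qquad s_0=\sigma^2+h^2 .
\end{gather*}
Note that $hP_0=\tau_0-\gamma_0$. The model gives
\[
\Sigma_{XY}=\tau_0\Sigma_Xa_0,\quad \Sigma_{XM}=\Sigma_Xa_0g^\top,\quad
\Sigma_{MY}=\tau_0g+\eta_0\Gamma b_0,\quad \Sigma_Y=s_0+\tau_0^2 .
\]
Therefore $\tau_\Sigma=t\tau_0$, $\alpha_\Sigma=tP/\sqrt{1+P^2}$ and $\beta_\Sigma=(\tau_0P+hQ)/\sqrt{1+P^2}$. Substitution yields
\[
2F=G(U,\xi):=s_0+U\tau_0^2+W^\omega R,\qquad W=\frac{1+P^2}{1+UP^2},
\]
where
\begin{equation}\label{eq:R}
R=s_0+U\tau_0^2-\frac{(UP\tau_0+hQ)^2}{1+UP^2}
 =s_0-h^2Q^2+\frac{U(\tau_0-hPQ)^2}{1+UP^2}.
\end{equation}
The function $G$ depends on $\xi$ only through its projection onto the plane $\Pi=\operatorname{span}(\xi_0,\xi_1)$. This projection ranges over the unit disc if $q\ge3$ and over the unit circle if $q=2$. All compactness arguments below take place on the product of $[0,1]$ with one of these two sets, so their constants are dimension-free.

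\emph{The slice $U=0$.}
Here $G=s_0+f$, with $f(\xi)=(1+P^2)^\omega(s_0-h^2Q^2)$. We claim that some unit vector $\xi_\infty\in\Pi$ satisfies
\begin{equation}\label{eq:slice}
f(\xi)-f(\xi_\infty)\ge c\,(1-\ip{\xi}{\xi_\infty}^2)\qquad\text{for all unit }\xi .
\end{equation}
For $\omega=0$, take $\xi_\infty=\xi_0$. For $\omega=1$, first consider $\xi=\xi_0\cos\phi+\xi_1\sin\phi$. Then $Q=\cos\phi$ and $P=\bar P\cos(\phi-\phi_1)$ for some $\phi_1\in[0,\pi/2)$. Let $e=(\cos2\phi,\sin2\phi)$, and let $e_0,e_1$ be its values at $\phi=0,\phi_1$. Then
\[
\frac{4f}{\bar P^2h^2}=(A_1+\ip{e}{e_1})(A_0-\ip{e}{e_0}),\qquad
A_1=1+\frac2{\bar P^2},\quad A_0=1+\frac{2\sigma^2}{h^2}.
\]
Up to a constant, the right side is $e^\top Ae+l^\top e$, where $A=-\frac12(e_0e_1^\top+e_1e_0^\top)$ and $l=A_0e_1-A_1e_0$.

We use the classical argument for trust-region problems \cite{MS}. At a minimizer $e_*$ on the circle, $l=-2(A-\nu I)e_*$ for some $\nu$. The excess of the quadratic over its minimum is then $(e-e_*)^\top(A-\nu I)(e-e_*)$ on the circle. Chord directions from $e_*$ are dense up to sign, so $A-\nu I\succeq0$. If this matrix were singular, $l$ would be orthogonal to the eigenvector $e_0+e_1\neq0$ for the least eigenvalue of $A$. But
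\[
\ip{l}{e_0+e_1}=(A_0-A_1)(1+\ip{e_0}{e_1})\ne0,
\]
because $A_0=A_1$ is equivalent to $\eta_0^2=T$. Thus $A-\nu I\succ0$. Let $\xi_\infty$ correspond to $e_*$. Since $\|e-e_*\|^2=4(1-\ip{\xi}{\xi_\infty}^2)$, inequality \eqref{eq:slice} holds in $\Pi$.

Next, $f_*:=f(\xi_\infty)<s_0$. Under (S1) this follows from $f(\xi_0)=(1+P_0^2)\sigma^2<s_0$. Under (S2) it follows by evaluating $f$ at
\[
\xi_\perp=(\ell\xi_0-P_0\xi_1)/\bar P,
\]
where $P=0$ and $Q=\ell/\bar P>0$. Now let a general unit vector $\xi$ have projection $\sqrt y\,\hat\xi$ onto $\Pi$, with $\|\hat\xi\|=1$ and $0\le y\le1$. Both factors of $f$ are positive and affine in $y$, so $\log f$ is concave in $y$. Hence
\[
\log\frac{f(\xi)}{f_*}\ge y\log\frac{f(\hat\xi)}{f_*}+(1-y)\log\frac{s_0}{f_*}
\ge c\,(1-y\ip{\hat\xi}{\xi_\infty}^2),
\]
which proves \eqref{eq:slice}.

\emph{No blockwise minimizer has $U>0$.}
We next prove two assertions:
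\begin{align}
&\text{if $U>0$ and $\xi$ minimizes $G(U,\cdot)$, then $G(U',\xi)<G(U,\xi)$ for some $U'\in[0,U)$;}\label{eq:noblock}\\
&\partial_UG(0,\xi_\infty)>0.\label{eq:slope}
\end{align}
By \eqref{eq:R}, $\partial_UR\ge0$. For $\omega=0$ this gives $\partial_UG\ge\tau_0^2$, and both assertions follow.

Suppose $\omega=1$ and (S1) holds, so that $P=P_0Q$. For fixed $U<1$, $W$ is strictly increasing in $Q^2$, and
\[
WR=(s_0+U\tau_0^2)W-\frac{(UP_0\tau_0+h)^2}{(1-U)P_0^2}\,W(W-1)
\]
is strictly concave in $W$. For $U=1$, we have $W=1$, and $R$ is strictly decreasing in $Q^2$. Every minimizer of $G(U,\cdot)$ therefore has $Q=0$ or $\xi=\pm\xi_0$. In particular $\xi_\infty=\pm\xi_0$, since $f_*<s_0$. If $Q=0$, then $G=2s_0+2U\tau_0^2$ is strictly increasing in $U$. If $\xi=\pm\xi_0$, then
\begin{equation}\label{eq:psi}
G(U,\xi_0)-G(0,\xi_0)=U\,\psi\Big(\frac1{1+UP_0^2}\Big).
\end{equation}
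The argument of $\psi$ ranges over $[1-\alpha_0^2,1]$, so both assertions follow from (S1).

Suppose $\omega=1$ and (S2) holds. We first find $K>0$ such that
\begin{equation}\label{eq:K}
\bar P^2K<\tau_0^2,\qquad \min_\xi WR\le K+U\tau_0^2\quad(0\le U\le1).
\end{equation}
If $\gamma_0^2\le(1-\alpha_0^2)\tau_0^2$, evaluate at $\xi_0$. There $WR\le(\sigma^2+U\gamma_0^2)/(1-\alpha_0^2)$, so we can take $K=\sigma^2/(1-\alpha_0^2)$, for which $\bar P^2K=T$. If $\gamma_0^2>(1-\alpha_0^2)\tau_0^2$, evaluate at $\xi_\perp$. There $WR=K+U\tau_0^2$ with $K=\sigma^2+h^2P_0^2/\bar P^2$, and
\[
\bar P^2K=(1-\alpha_0^2)T+(\tau_0-\gamma_0)^2<\gamma_0^2+(\tau_0-\gamma_0)^2\le\tau_0^2 .
\]
This proves \eqref{eq:K}. Since $\partial_UW=-P^2W/(1+UP^2)$, every minimizer $\xi$ of $G(U,\cdot)$ satisfies
\[
\partial_UG(U,\xi)\ge\tau_0^2-\frac{P^2(K+U\tau_0^2)}{1+UP^2}=\frac{\tau_0^2-P^2K}{1+UP^2}>0 .
\]
Both assertions follow again.

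\emph{Conclusion.}
By \eqref{eq:slice} and \eqref{eq:noblock}, the minimizers of $G$ are $(0,\pm\xi_\infty)$. Near them, \eqref{eq:slice} and \eqref{eq:slope} give
\[
G-\min G\ge c\,(U+1-\ip{\xi}{\xi_\infty}^2),
\]
and compactness extends this bound to the whole domain. Let $b_\infty$ correspond to $\xi_\infty$. For normalized $a$, we have $\min_\pm|a\pm a_0|_\Sigma^2\le2U$. Likewise $\min_\pm\|\xi\pm\xi_\infty\|^2\le2(1-\ip{\xi}{\xi_\infty}^2)$, and the map from $\xi$ to the normalized $b$ is odd and $C$-Lipschitz. This proves (a).

If (b) failed along a sequence $\Delta_j\downarrow0$, the offending points would have a limit point $(U,\xi)$ at which $F\ge F_*+\zeta$ and $\xi$ minimizes $G(U,\cdot)$. These two facts force $U>0$. Take $U'$ from \eqref{eq:noblock}. Any $a'$ with $t(a')=\sqrt{1-U'}$ then satisfies the conclusion of (b) far enough along the subsequence, a contradiction.

The first part of (c) was shown above. If $\omega=1$ and $\ell>0$, the derivative of $f$ in $\phi$ at $\phi=0$ is $2P_0\ell\sigma^2\ne0$. Hence $f_*<f(\xi_0)=(1+P_0^2)\sigma^2$. Since $s_0-h^2Q^2\ge\sigma^2$, it follows that $|P|<P_0$ at $\xi_\infty$. At $a=a_0$ we have $\mathrm{MP}_\Sigma=hPQ/\tau_0$, and (c) follows.
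\end{proof}

We measure the distance between the sample problem and the population problem by
\[
\varepsilon=\|\Sh-\Sigma\|+\Lambda+\frac{\lambda_n}{r_0}+\frac1n .
\]
The main theorem is deterministic. It applies to every data set for which $\varepsilon$ is small, whether or not the data were drawn from the model.

\begin{theorem}[Linear convergence to the global minimizer from every start]\label{thm:main}
Suppose Assumptions~\ref{as:model} and \ref{as:signal} hold, $0<r_0\le\tau_0/2$ and $0<\delta<1-\kappa^2$. There are positive constants $\varepsilon_0,\rho_0,c_0,C_0$, depending only on $(\alpha_0,\gamma_0,\eta_0,\sigma,\kappa,L,\delta)$ and satisfying $C_0\varepsilon_0\le\rho_0\le1$, such that the following holds whenever $\varepsilon\le\varepsilon_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Uniqueness.} $\Phi$ has exactly two global minimizers on $\cC$, which differ in the sign of $b$. One of them lies within $C_0\varepsilon$ of $\theta_\infty$.
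\item \textbf{Global linear rate.} Let $\rho>0$ satisfy $C_0\Lambda\le\rho\le\rho_0$. For every $\theta^0\in\cC$ and every choice of minimizers in \eqref{eq:admm}, there are a global minimizer $\theta^\star$ and a vector $u^\star$ such that, for all $k\ge0$,
\[
\|\theta^k-\theta^\star\|^2+\rho\|z^k-\theta^\star\|^2+\rho\|u^k-u^\star\|^2\le C_0(1+c_0\rho)^{-k}.
\]
\item \textbf{Optimality gap.} For the same iterates,
\[
\Phi(\theta^k)-\min_{\cC}\Phi\le C_0(1+c_0\rho)^{-k/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix~A.
\end{proof}

The choice $\rho=\rho_0$ is always allowed. With it, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations, uniformly in the dimensions and the start. The next result verifies the near-global hypothesis of \cite[Assumption~1]{WSM} in moderate dimension, for the tuning orders recommended there.

\begin{corollary}[Random samples]\label{cor:random}
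Suppose Assumptions~\ref{as:model} and \ref{as:signal} hold, with $r_0,\delta$ as in Theorem~\ref{thm:main}. Let the rows of the data be independent copies of a sub-Gaussian vector $(X,M,Y)$. Let $\lambda_a,\lambda_b\le A\sqrt{\log n}$ and $\lambda_n\le A/\sqrt n$, with $n\ge3$. There are constants $c_1,C_1>0$, which may also depend on $A$, $r_0$ and the sub-Gaussian norm, with the following property. If $d\log n\le c_1n$, then with probability at least $1-2/n$, every run with $\rho=\rho_0$ satisfies
\[
\Phi(\theta^k)-\min_\cC\Phi\le\frac1n,\qquad
\|a^k-a_0\|+\min_\pm\|b^k\pm b_\infty\|\le C_1\sqrt{\frac{d\log n}{n}}
\]
for all $k\ge C_1\log n$.
\end{corollary}

\begin{proof}
For independent sub-Gaussian rows and $x>0$ with $d+x\le n$, the bound $\|\Sh-\Sigma\|\le C'\sqrt{(d+x)/n}$ holds with probability at least $1-2e^{-x}$, where $C'$ depends only on the sub-Gaussian norm \cite[Remark~5.40]{Ver}. Take $x=\log n$. Since $\Lambda\le A\sqrt{d\log n/n}$, we get $\varepsilon=O(\sqrt{d\log n/n})$. Theorem~\ref{thm:main} now applies if $c_1$ is small.
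\end{proof}

\begin{remark}[Consistency]
By Proposition~\ref{prop:pop}(c), the unweighted estimator is consistent for $(a_0,\pm b_0)$ when $d\log n/n\to0$, with no condition on the signal beyond Assumption~\ref{as:model}. The MEMM estimator is consistent under (S1). Under (S2) it is consistent for $a_0$ but not for $b_0$, and its mediation proportion tends to a value below the true one. The cause is the factor $(1-\alpha^2)^{-1}$, which rewards mediator directions that are weakly correlated with the exposure. These statements concern the objective in the main text of \cite{WSM}. We make no claim about the differently normalized objective in its supplement.
\end{remark}

\begin{remark}[Accuracy of the block updates]
The proof uses three properties of a block update: it is stationary for its block problem, its value is within $C\rho$ of the block minimum, and \eqref{eq:sign} holds. Theorem~\ref{thm:main} is therefore valid for any updates with these properties. Only the second property is nonlocal. It involves a search over two scalars, because the quadratic term is $O(\rho)$ and $F_n$ depends on $a$ only through $(\tau_{\Sh},\alpha_{\Sh})$ and on $b$ only through $(\alpha_{\Sh},\beta_{\Sh})$.
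\end{remark}

\section{Necessity of the conditions}

\subsection{The signal condition}

Apart from cases of equality, (S1) is exactly the region in which the MEMM estimator is consistent. Theorem~\ref{thm:main} covers this whole region, as well as the region (S2).

\begin{proposition}[Inconsistency outside (S1)]\label{prop:sharp}
Let Assumption~\ref{as:model} hold, with $\omega=1$ and $0<\delta<1-\kappa^2$. Suppose that $\kappa>\alpha_0$, or $\eta_0^2<T$, or $\psi(v)<0$ for some $v\in[1-\alpha_0^2,1]$. Then there is $c>0$ such that, whenever $r_0\le c$ and $\varepsilon\le c$, every global minimizer of $\Phi$ on $\cC$ is at distance at least $c$ from $(a_0,\pm b_0)$.
\end{proposition}

\begin{proof}
We use the formulas in the proof of Proposition~\ref{prop:pop}, which do not require Assumption~\ref{as:signal}. In each case, some $(U,\xi)$ with $U<1$ has $G(U,\xi)<G(0,\xi_0)$. If $\kappa>\alpha_0$, this holds because $f$ has nonzero derivative at $\xi_0$. If $\kappa=\alpha_0$ and $\eta_0^2<T$, then $f(\xi_1)=s_0<f(\xi_0)$. If $\kappa=\alpha_0$ and $\psi(v)<0$, use \eqref{eq:psi} and the continuity of $\psi$.

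For small $r_0$ and $\varepsilon$, a corresponding point with $t>0$ lies in $\cC$ after normalization. Step~1 of Appendix~A, which also does not use Assumption~\ref{as:signal}, gives $|\Phi-F|\le C\varepsilon$ on $\cC$. Every global minimizer therefore satisfies $F\le F(a_0,b_0)-c$. Since $F$ is $C$-Lipschitz near $(a_0,\pm b_0)$, the claim follows.
\end{proof}

\subsection{The penalty parameter}

The penalty must be restricted from both sides.

\begin{proposition}[Failure for small and large penalties]\label{prop:rho}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Consider any data with $\Sh_X,\Sh_M\succ0$ and $\cC\ne\emptyset$. If $0<\rho<\lambda_b\{\lambda_{\min}(\Sh_M)/n\}^{1/2}$, then in no run of \eqref{eq:admm} do $\theta^k-z^k$ and $z^{k+1}-z^k$ both tend to zero.
\item In the setting of Theorem~\ref{thm:main}, let $m=q=2$, $\Sigma_X=\Sigma_M=I$, $a_0=b_0=(1,0)$, $\Sh=\Sigma$, $\lambda_a,\lambda_b>0$ and $\varepsilon\le\varepsilon_0$. Then $\theta^\circ=((1,0),(0,1))$ is a strict local minimizer of $\Phi$ on $\cC$ that is not global. For all $\rho\ge C$, the run started at $\theta^\circ$ has $\theta^k=\theta^\circ$ for every $k$.
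\end{enumerate}
\end{proposition}

\begin{proof}
(a) If both residuals tend to zero, then $b^{k+1}-z_b^k\to0$. For $k\ge1$, we have $\rho\ip{u_b^k}{z_b^k}=J_b(z_b^k)$. The sequences $b^k$ and $u^k$ are bounded, so \eqref{eq:sign} gives
\[
0\le\|b^{k+1}\|^2-\frac{J_b(b^{k+1})}{\rho}+o(1)
\le\|b^{k+1}\|\Big(\|b^{k+1}\|-\frac{\lambda_b}{\rho\sqrt n}\Big)+o(1).
\]
This is impossible, because $\|b^{k+1}\|$ is bounded away from zero and is at most $\lambda_{\min}(\Sh_M)^{-1/2}$, which is less than $\lambda_b/(\rho\sqrt n)$.

(b) On $\cC$ near $\theta^\circ$, $F_n$ is a smooth function of $(a_2^2,b_1^2)$. The increase in $J$ is at least a positive multiple of $|a_2|+|b_1|$. So $\theta^\circ$ is a strict local minimizer. It is not global by Theorem~\ref{thm:main}(i), since $b_\infty=b_0$.

Let $\rho\ge4\Lambda$, and suppose $\theta^j=\theta^\circ$ for all $j\le k$. The soft-thresholding and multiplier updates then make each block of $z^k-u^k$ a multiple of the corresponding block of $\theta^\circ$, with coefficient at least $1-2\Lambda/\rho\ge1/2$. Since $F_n(a,(0,1))$ equals a constant minus $\tau_0^2a_1^2$, the $a$-update returns $(1,0)$. Moving $b$ away from $(0,1)$ lowers $F_n$ by at most $Cb_1^2\le2C(1-b_2)$ and raises the quadratic term by at least $\rho(1-b_2)/2$. For $\rho>4C$, the $b$-update therefore returns $(0,1)$.
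\end{proof}

Theorem~1 of \cite{WSM} asserts square-summable residuals with no condition on $\rho$. By part (a), that conclusion fails for the iteration \eqref{eq:admm}. The proof given there assumes convex block problems, whereas $b$ ranges over an ellipsoid, and it treats the multiplier update as leaving the augmented Lagrangian unchanged. We do not use that theorem.

\section{Discussion}

We have shown that, under the MEMM model in moderate dimension and an explicit signal condition, a single run of ADMM with a suitably small penalty converges linearly to the global minimizer. No special initialization or restarts are needed in this regime. The analysis also identifies what the minimizer estimates, and it suggests using the unweighted objective when the goal is to recover $b_0$.

Several limitations remain. The constants are dimension-free, but some come from compactness, so we have no numerical value for $\rho_0$. We count iterations rather than arithmetic operations, and the every-start guarantee requires nearly global block updates. When $\kappa>\alpha_0$, we do not know the exact signal threshold for global convergence. Finally, the theorem needs $\Sh$ to be close to $\Sigma$ in operator norm. It does not cover $d>n$, or a design such as the application in \cite{WSM}, where $d$ is close to $n$.

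\section*{Appendix A. Proof of Theorem~\ref{thm:main}}

The constants are chosen in the order $\mu$, $r$, $\zeta$, $\Delta$, $\rho_0$, $C_0$, $\varepsilon_0$. We decrease $\rho_0$ and $\varepsilon_0$ finitely many times as needed.

\paragraph{Step 1: Uniform approximation.}
Consider the set on which $\|a\|$ and $\|b\|$ lie in $[1/(2\sqrt L),2\sqrt L]$ and $\|S-\Sigma\|\le c$. The functions $\tau_S,\alpha_S,\beta_S$ are smooth functions of
\[
a^\top S_{XY},\quad b^\top S_{MY},\quad a^\top S_{XM}b,\quad a^\top S_Xa,\quad b^\top S_Mb .
\]
The last two quantities are bounded away from zero. Since $\|\Sigma\|\le C$, all five have derivatives in $(\theta,S)$ of operator norm at most $C$. In particular, $|\alpha_S|\le\kappa+C\|S-\Sigma\|$. By the chain rule, $F_S(\theta)$ and its derivatives in $(\theta,S)$ up to order three are bounded by $C$.

For small $\varepsilon$, the constraint involving $\delta$ is therefore slack on both ellipsoids. Hence $\cC$ is a compact product set, and every direction of $b$ is feasible. On $\cC$ we have $|\mathrm{MP}_{\Sh}|\le C/r_0$ and $J\le C\Lambda$, so
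\begin{equation}\label{eq:unif}
|F_n-F|+|\Phi-F|\le C\varepsilon\quad\text{on }\cC .
\end{equation}
Also, $|\tau_{\Sh}(a)-\tau_0t(a)|\le C\varepsilon$ for all $a\ne0$.

\paragraph{Step 2: Local geometry.}
For $0<r\le1/(4\sqrt L)$, let
\[
\cN=\{\theta:\ \|a-a_0\|\le r,\ \|b-b_\infty\|\le r\}.
\]
For small $r$ and $\varepsilon$, we have $\tau_{\Sh}\ge3\tau_0/4>r_0$ on $\cN$. Step~1 then shows that the first two derivatives of $F_n-F$ are bounded by $C\varepsilon$ on $\cN$. With $H=\nabla^2F(\theta_\infty)$, it follows that
\begin{equation}\label{eq:hess}
\|\nabla^2F_n-H\|\le C(r+\varepsilon)\quad\text{on }\cN .
\end{equation}

By Proposition~\ref{prop:pop}(a) and scale invariance, there is a constant $\mu>0$ such that $v^\top Hv\ge2\mu\|v\|^2$ on the subspace
\[
\{v:\ v_a^\top\Sigma_Xa_0=v_b^\top\Sigma_Mb_\infty=0\}.
\]
Let $\theta,\theta'\in\cN\cap\cC$. Then $(a-a')^\top\Sh_X(a+a')=0$, and similarly for $b$. So $\theta-\theta'$ lies within $C(r+\varepsilon)\|\theta-\theta'\|$ of this subspace. For small $r$ and $\varepsilon$, \eqref{eq:hess} now gives
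\[
\ip{\nabla F_n(\theta)-\nabla F_n(\theta')}{\theta-\theta'}\ge\mu\|\theta-\theta'\|^2 .
\]
For $\nu=(\nu_a,\nu_b)\in\mathbb R^2$, let $N(\theta,\nu)=(\nu_a\Sh_Xa,\ \nu_b\Sh_Mb)$. These are the normal vectors to the product of the ellipsoids. We have
\[
\ip{\nu_a\Sh_Xa-\nu_a'\Sh_Xa'}{a-a'}=\tfrac12(\nu_a+\nu_a')\,|a-a'|_{\Sh}^2,
\]
and similarly for $b$. Hence, if $\|\nu\|,\|\nu'\|\le c$,
\begin{equation}\label{eq:mono}
\ip{\nabla F_n(\theta)+N(\theta,\nu)-\nabla F_n(\theta')-N(\theta',\nu')}{\theta-\theta'}\ge\tfrac34\mu\|\theta-\theta'\|^2 .
\end{equation}

The function $F$ depends on $a$ only through $U$, whose gradient vanishes at $a_0$. Thus $\nabla_aF(a_0,b)=0$ for every $b$, and the mixed block of $H$ is zero. By \eqref{eq:hess}, for small $r$ and $\varepsilon$,
\begin{equation}\label{eq:cross}
\|\nabla_aF_n(a,b)-\nabla_aF_n(a,b')\|\le\tfrac\mu8\|b-b'\|\qquad\text{for }(a,b),(a,b')\in\cN .
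\end{equation}

We now fix $r$. Passing from the sample normalization to the population normalization moves a point of $\cC$ by at most $C\varepsilon$. The constraint $\tau_{\Sh}>0$ excludes a neighborhood of $-a_0$. By Proposition~\ref{prop:pop}(a), we can therefore fix $\zeta>0$ such that, for small $\varepsilon$,
\begin{equation}\label{eq:loc}
\theta\in\cC,\ \ F(\theta)\le F_*+2\zeta\quad\Longrightarrow\quad(a,b)\in\cN\ \text{ or }\ (a,-b)\in\cN .
\end{equation}

\paragraph{Step 3: The global minimizer.}
Rescale the blocks of $\theta_\infty$ onto the sample ellipsoids to obtain $\bar\theta\in\cN\cap\cC$. Then $\|\bar\theta-\theta_\infty\|\le C\varepsilon$, $F(\bar\theta)=F_*$ and $\|\nabla F_n(\bar\theta)\|\le C\varepsilon$.

A global minimizer $\theta^\star$ exists by compactness, and \eqref{eq:unif} gives $F(\theta^\star)\le F_*+C\varepsilon$. By \eqref{eq:loc}, we may take $\theta^\star\in\cN$ after changing the sign of $b^\star$. Only the two equality constraints are active there. The first-order condition for a smooth plus convex function on a smooth manifold gives
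\begin{equation}\label{eq:kkt}
\nabla F_n(\theta^\star)+N(\theta^\star,\nu^\star)+y^\star=0,\qquad y^\star\in\partial J(\theta^\star).
\end{equation}
By \eqref{eq:euler}, $\nu_a^\star=-\ip{y_a^\star}{a^\star}$, and similarly for $b$. Thus $\|\nu^\star\|\le C\Lambda$.

Inequality \eqref{eq:mono} and the monotonicity of $\partial J$ show that at most one point of $\cN\cap\cC$ satisfies \eqref{eq:kkt}. Applying \eqref{eq:mono} to $(\theta^\star,\nu^\star)$ and $(\bar\theta,0)$ gives $\frac34\mu\|\theta^\star-\bar\theta\|\le\Lambda+C\varepsilon$. This proves part~(i).

\paragraph{Step 4: Every run enters the neighborhood and stays there.}
Take $C_0\ge3/r$. By \eqref{eq:basic}, $\|z^k-u^k-\theta^k\|\le r$, so the quadratic terms in the block updates are at most $C\rho$. By \eqref{eq:unif}, each block update then minimizes $F$ over its feasible set up to an error $\iota=C(\varepsilon+\rho)$. Take $\Delta$ from Proposition~\ref{prop:pop}(b), and choose $\rho_0,\varepsilon_0$ so that $\iota\le\min(\Delta/4,\zeta/2)$. Every iteration then satisfies
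\begin{equation}\label{eq:up}
F(\theta^{k+1})\le F(\theta^k)+2\iota\le F(\theta^k)+\zeta .
\end{equation}

Suppose $k\ge1$ and $F(\theta^k)\ge F_*+\zeta$. The preceding $b$-update gives $F(\theta^k)\le\min_bF(a^k,b)+\iota$, so Proposition~\ref{prop:pop}(b) supplies a direction $a'$. This direction is feasible after normalization, since for small $\varepsilon$
\[
\tau_{\Sh}(a')\ge\tau_{\Sh}(a^k)+\tau_0\Delta-C\varepsilon\ge r_0 .
\]
Consequently,
\begin{equation}\label{eq:down}
F(\theta^{k+1})\le F(a',b^k)+2\iota\le F(\theta^k)-\Delta/2 .
\end{equation}
Since $F-F_*\le C$, inequalities \eqref{eq:up} and \eqref{eq:down} give an integer $K_0$ with $1\le K_0\le C$ such that $F(\theta^k)\le F_*+2\zeta$ for all $k\ge K_0$. So \eqref{eq:loc} applies from then on.

The sign cannot switch after $K_0$. Indeed, if $\|b^k-b_\infty\|\le r$ and $\|b^{k+1}+b_\infty\|\le r$, then
\[
\ip{b^{k+1}}{z_b^k-u_b^k}\le-\|b_\infty\|^2+3r\|b_\infty\|+2r^2<0,
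\]
because $r\le\|b_\infty\|/4$. This contradicts \eqref{eq:sign}. Negating $b^k,z_b^k,u_b^k$ for all $k$ produces another valid run. We may therefore assume that $\theta^k\in\cN$ for all $k\ge K_0$.

\paragraph{Step 5: Decrease of a primal--dual distance.}
We use the Lyapunov function of convex ADMM \cite{Boyd,DY}, which was adapted to local nonconvex analysis in \cite{Har,XYL}. Set $u^\star=y^\star/\rho$, $\delta z=z^{k+1}-z^k$ and $\delta u=u^{k+1}-u^k$, and define
\[
D_k=\|\theta^k-\theta^\star\|,\qquad B_k^2=\|\delta z\|^2+\|\delta u\|^2,\qquad
V_k=\rho\|z^k-\theta^\star\|^2+\rho\|u^k-u^\star\|^2 .
\]
Let $k\ge K_0$. Only the equality constraints are active in the two block updates. By \eqref{eq:euler}, their Lagrange multipliers $\nu=(\nu_a,\nu_b)$ satisfy $\|\nu\|\le C\rho$. Since $\theta^{k+1}-z^k+u^k=u^{k+1}+\delta z$, the two stationarity conditions combine into
\begin{equation}\label{eq:iter}
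\nabla F_n(\theta^{k+1})+N(\theta^{k+1},\nu)+\rho(u^{k+1}+\delta z)=E_k,
\end{equation}
where $E_k=\big(\nabla_aF_n(\theta^{k+1})-\nabla_aF_n(a^{k+1},b^k),\ 0\big)$. By \eqref{eq:cross}, $\|E_k\|\le\frac\mu8(D_k+D_{k+1})$.

Subtract \eqref{eq:kkt} from \eqref{eq:iter}, and take the inner product with
\[
\theta^{k+1}-\theta^\star=(z^{k+1}-\theta^\star)+\delta u .
\]
Monotonicity of $\partial J$ gives $\ip{u^{k+1}-u^\star}{z^{k+1}-\theta^\star}\ge0$ and $\ip{\delta z}{\delta u}\ge0$. Using \eqref{eq:mono}, we obtain
\[
\tfrac34\mu D_{k+1}^2+\rho\ip{u^{k+1}-u^\star}{\delta u}+\rho\ip{z^{k+1}-\theta^\star}{\delta z}\le\tfrac\mu8(D_k+D_{k+1})D_{k+1}.
\]
The last two terms on the left sum to $\frac12(V_{k+1}-V_k+\rho B_k^2)$. Hence
\[
V_{k+1}+\tfrac98\mu D_{k+1}^2+\rho B_k^2\le V_k+\tfrac18\mu D_k^2 .
\]
With $\cE_k=V_k+\frac\mu2D_k^2$, this implies
\begin{equation}\label{eq:dec}
\cE_k-\cE_{k+1}\ge\tfrac\mu4(D_k^2+D_{k+1}^2)+\rho B_k^2 .
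\end{equation}

\paragraph{Step 6: An error bound and the linear rate.}
It remains to bound $\cE_{k+1}$ in terms of the right side of \eqref{eq:dec}. First, $\|z^{k+1}-\theta^\star\|\le D_{k+1}+B_k$. Next, the $a$-block of the difference between \eqref{eq:iter} and \eqref{eq:kkt} has the form
\begin{equation}\label{eq:dual}
\rho(u_a^{k+1}-u_a^\star)=-(\nu_a-\nu_a^\star)\Sh_Xa^\star+w,\qquad\|w\|\le C(D_k+D_{k+1}+\rho B_k).
\end{equation}
We control the normal component through the homogeneity of the penalty, a device also used in \cite{XLY,SDH}. Every $y\in\partial J_a(x)$ satisfies $\ip yx=J_a(x)$. Therefore
\begin{align*}
\big|\rho\ip{u_a^{k+1}-u_a^\star}{a^\star}\big|
&=\big|\rho\ip{u_a^{k+1}}{a^\star-z_a^{k+1}}+J_a(z_a^{k+1})-J_a(a^\star)\big|\\
&\le2\Lambda\|z^{k+1}-\theta^\star\|\le2\rho(D_{k+1}+B_k).
\end{align*}
Take the inner product of \eqref{eq:dual} with $a^\star$ and use $|a^\star|_{\Sh}=1$. This gives $|\nu_a-\nu_a^\star|\le C(D_k+D_{k+1}+\rho B_k)$. The same argument applies to the $b$-block, so
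\[
\rho\|u^{k+1}-u^\star\|\le C(D_k+D_{k+1}+\rho B_k).
\]
Since $\rho\le1$, these bounds and \eqref{eq:dec} yield
\[
\cE_{k+1}\le\frac C\rho\big(D_k^2+D_{k+1}^2+\rho B_k^2\big)\le\frac{1}{c_0\rho}(\cE_k-\cE_{k+1})
\]
for a constant $c_0>0$. Thus $\cE_{k+1}\le(1+c_0\rho)^{-1}\cE_k$ for all $k\ge K_0$.

By \eqref{eq:basic}, $\cE_k\le C$ for every $k$. Since also $K_0\le C$, part~(ii) follows after enlarging $C_0$. Finally, $\Phi$ is $C$-Lipschitz on $\cN$ and $|\Phi|\le C$ on $\cC$, which gives part~(iii). \qed

\end{document}
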